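# How Much Is a Task Worth in Meta-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner is trained on many tasks, among which a limited number of labels must be shared. What is the best way to share them, if any algorithm may be used and the task distribution is unknown? We solve this problem for mixed linear regression in high dimension $p$, with a few-shot test and an arbitrary distribution of tasks on a ball. We prove that: 1) Each training task has an explicit value, and the sum of these values determines the minimax excess loss of a uniform or non-uniform allocation, up to logarithmic factors; 2) The allocation sets the exponent of the learning curve: with $p^a$ labels per task, $a\le1$, excess loss $\varepsilon$ requires a budget that scales as $\varepsilon^{-(2-a)}$; 3) The optimum is $\Theta(p)$ labels per task for all budgets $b$ from order $p^2$ to $e^p$, and its excess loss $\Theta(p/b)$ is attained in polynomial time; 4) When noise levels differ, it is optimal up to a constant to label the easiest tasks first, each in proportion to its noise variance. The results hold at every fixed signal-to-noise ratio.

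## 1 Introduction

Meta-learning uses a collection of training tasks to prepare for a new task with very few examples. Whoever builds the collection must decide how many tasks to include and how many labels to buy for each.

Cioba et al. (2021) formulated this as the *data allocation problem*. They analysed one-step MAML (Finn et al. 2017) on linear regression tasks drawn from an isotropic Gaussian. For small learning rates, they found that the best number of labels per task is proportional to the dimension and independent of the budget. Their experiments also suggested that hard tasks need more labels when trained alone, while easy tasks should be favoured in a mixture. They left open the behaviour of other meta-learners and the general non-uniform problem.

A dataset usually outlives the algorithm for which it was collected, so it matters whether these findings describe MAML or meta-learning itself. One-step MAML learns a single vector, and its optimal task size tends to zero with its learning rate. The best few-shot predictor depends on the whole task distribution.

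Here we allow every algorithm and every bounded task distribution, and compare with the Bayes predictor that knows the distribution. Our contributions are:

- We determine the minimax excess loss of arbitrary allocations to homogeneous tasks, up to logarithmic factors. It is governed by a sum of explicit task values (Section 4, Theorem 1).
- We show that the exponent of the learning curve moves continuously from $1/2$ to $1$ as tasks grow from constant size to size $p$. Tasks that are too small therefore cost a factor that grows polynomially with the required accuracy (Section 5.1, Theorem 2).
- We prove that the optimal task size is $\Theta(p)$, with no logarithmic loss, and give an explicit optimal meta-learner (Section 5.2, Theorem 3).
- We solve the allocation problem for any pool of easy and hard tasks, up to a constant factor (Section 6, Theorem 4).

## 2 Related Work

Algorithm-independent results for linear meta-learning have mostly concerned parametric task distributions. Konobeev et al. (2021) give matching bounds for a Gaussian with known covariance. Kong et al. (2020) study finite mixtures. Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026) study a shared subspace. The closest of these is Niu et al. (2024), whose rate has two phases, the second caused by estimating a second moment from small tasks. For arbitrary task distributions, we find a corresponding pair of phases at every order of moment.

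Competing with an unknown prior is the subject of empirical Bayes. In fixed dimension, nearly parametric rates are known for Gaussian means (Soloff et al. 2021; Chen and Wu 2026). In high dimension, Doss et al. (2020) use moment tensors to treat a bounded number of mixture components. For arbitrary mixtures, sparse approximation gives a square-root rate (Li and Barron 1999), and we use that argument for the smallest tasks. These works do not determine the effect of the task size.

Budget constraints in two-level sampling are studied by Horiguchi et al. (2023) for function estimation and by Liu (2027) for a distribution of scalar means. Liu finds that unequal sizes improve the Wasserstein rate. For few-shot prediction in our model, they gain at most logarithmic factors.

Our lower bound combines the van Trees argument (Gill and Levit 1995) with the argument behind level-$d$ inequalities (O'Donnell 2014). Barnes et al. (2020) bound Fisher information in a related way. Our upper bound evaluates Taylor terms on independent blocks of data, as in functional estimation (Koltchinskii and Li 2023). Our explicit meta-learner is a deconvolved form of the posterior mean over training tasks considered by Raventós et al. (2023). Its error is governed by a quantity similar to the $\chi^2$ information used by Goldfeld et al. (2020).

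## 3 Meta-learning

Let $G$ be an unknown distribution on the unit ball of $\mathbb R^p$. In *meta-training*, parameters $\theta_1,\dots,\theta_m$ are drawn independently from $G$. Task $i$ provides a set $\mathcal D_i$ of $n_i$ independent examples
$$x\sim\mathcal N(0,I_p),\qquad y\mid x\sim\mathcal N(\theta_i\cdot x,\sigma_i^2).$$
The noise levels are known and at least $\sigma_0>0$. A ball of radius $\nu$ and an input scale $\lambda_i$ reduce to this case on replacing $\sigma_i$ by $\sigma_i/(\nu\lambda_i)$.

In *meta-testing*, a new $\theta\sim G$ provides $k\ge1$ examples $\mathcal D$ with noise level $\sigma$, and a new input $x'$. A meta-learner is any rule, possibly randomized, that maps all these data to a prediction $\hat y$ of the label of $x'$.

If $G$ were known, the best prediction would be $x'\cdot f_G(\mathcal D)$, where $f_G(\mathcal D)=\mathbb E[\theta\mid\mathcal D]$. The *excess loss* is the difference between the two mean squared errors, which equals $\mathbb E(\hat y-x'\cdot f_G(\mathcal D))^2$.

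Tasks are *homogeneous* if $\sigma_i=\sigma$ for all $i$. Positive constants $c,C$ depend only on $k,\sigma,\sigma_0$ and on integers declared fixed. The dimension $p$ is larger than such a constant.

## 4 The data allocation problem

An allocation $\mathbf n=(n_1,\dots,n_m)$ meets the budget $b$ if $\sum_in_i\le b$. Its quality is the minimax excess loss
$$R(\mathbf n)=\inf_{\hat y}\ \sup_G\ \mathbb E\big(\hat y-x'\cdot f_G(\mathcal D)\big)^2 .$$
Predicting zero shows that $R\le1$.

For a target $\varepsilon\in(0,1]$, put $J=\lfloor\log_p(1/\varepsilon)\rfloor$. Define the *value* of a task with $n$ labels by
$$v_\varepsilon(n)=\Big(\frac np\Big)^{J+1}\min\{1,\ \varepsilon p^Jn\}\quad(n\le p),\qquad v_\varepsilon(n)=1\quad(n\ge p).\tag{1}$$
The next theorem says that the target is reached when the total value reaches $1/\varepsilon$.

**Theorem 1.** *Fix an integer $L\ge1$. Let the tasks be homogeneous and let $p^{-L}\le\varepsilon\le1$. For every allocation $\mathbf n$:*

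*(a) if $\sum_iv_\varepsilon(n_i)\le1/\varepsilon$, then $R(\mathbf n)\ge c\,\varepsilon$;*

*(b) if $\sum_iv_\varepsilon(n_i)\ge1/(2\varepsilon)$ and all $n_i>k$, then $R(\mathbf n)\le\varepsilon(\log p)^C$.*

*Proof.* The two bounds are established in Appendices B and C, and combined in Appendix E. ∎

Additivity has a useful consequence. Suppose the price of a task is any positive function of its size, for example a setup fee plus a fee per label. Given an allocation, choose among its sizes the one with the best ratio of value to price. Spending the same amount on that size alone retains at least half the value. Within the range of Theorem 1, a uniform allocation is therefore optimal up to logarithmic factors under every pricing scheme.

### 4.1 Origin of the formula

Informally, $f_G$ depends on all moment tensors $\int\theta^{\otimes d}dG$. A task with $n$ labels measures each entry of the $d$-th tensor with variance about $n^{-d}$. Averaging $m$ tasks gives total squared error $(p/n)^d/m$.

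A moment tensor is also an average of rank-one tensors. Under this constraint only the largest noise in a rank-one direction matters, which is about $\sqrt{p/(mn^d)}$. Using the first bound up to order $j$ and the second above it suggests the error
$$\varepsilon_j(m,n)=\frac{(p/n)^j}{m}+\sqrt{\frac{p}{m\,n^{j+1}}}.\tag{2}$$

Appendix C attains this error. Appendix B matches it using tasks in which half the coordinates are noisy functions of unknown polynomials in the other coordinates.

## 5 Solution of the uniform allocation

We now take $n_i=n$ and $b=mn$.

### 5.1 The exponent of the learning curve

**Theorem 2.** *In the setting of Theorem 1, let $n=p^a>k$ with $a\le1$. Let $\gamma$ be the fractional part of $\log_p(1/\varepsilon)$, and put*
$$b_\varepsilon=p^{1-\delta}\,\varepsilon^{-(2-a)},\qquad\delta=\min\{(1-a)\gamma,\ a(1-\gamma)\}\in[0,\tfrac14].$$
*Then $R\ge c\varepsilon$ if $b\le b_\varepsilon$, and $R\le\varepsilon(\log p)^C$ if $b\ge b_\varepsilon$.*

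*Proof.* By (1), the equation $mv_\varepsilon(n)=1/\varepsilon$ is equivalent to $b=(p/\varepsilon)\,p^{(1-a)J+\max\{0,\gamma-a\}}=b_\varepsilon$. Apply Theorem 1. ∎

The correction $\delta$ vanishes whenever $1/\varepsilon$ is a power of $p$. At those points, up to logarithmic factors,
$$R\approx(p/b)^{1/(2-a)}.$$
For example, excess loss $p^{-4}$ takes about $p^5$ labels with tasks of size $p$, about $p^7$ with tasks of size $\sqrt p$, and about $p^9$ with tasks of size $k+1$.

### 5.2 The optimal task size

Near the optimum the logarithms can be removed. For later use, we let the common training noise differ from the test noise.

**Theorem 3.** *Let all training tasks have noise level $\sigma_1\ge\sigma_0$. Put $N=p\sigma_1^2$, and let $N\le b\le Ne^p$.*

*(a) Every allocation meeting the budget has $R\ge cN/b$. A uniform allocation with $n=\Theta(N)$ has $R\le CN/b$, attained in polynomial time.*

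*(b) For every $A\ge1$ there is $\eta>0$, depending only on $A,k,\sigma,\sigma_0$, with the following property. If $p\ge1/\eta$, $b\ge pN/\eta$ and an allocation meeting the budget has $R\le AN/b$, then its tasks with $\eta N\le n_i\le N/\eta$ hold at least $\eta b$ labels.*

*In particular, for $b\ge CpN$ the optimal uniform allocation has $n^\star=\Theta(p\sigma_1^2)$.*

*Proof.* See Appendices D and E. ∎

Thus the proportionality between $n^\star$ and $p$ found for MAML also holds for the minimax meta-learner, where no learning rate is involved.

Adaptive allocation cannot improve the rate in (a). If $G$ is a point mass, every allocation rule yields at most $b$ examples from one regression, and the classical lower bound for linear regression applies. For homogeneous tasks this bound is $cp/b$.

## 6 Easy vs hard tasks

As in Cioba et al. (2021), a task is harder when its ratio of label noise to input scale is larger. In our normalization this means a larger $\sigma_i$. We hold the test task fixed. Constants do not depend on how large the $\sigma_i$ are.

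### 6.1 Separate training

By Theorem 3, the optimal size is $\Theta(p\sigma_1^2)$ and the optimal number of tasks is $\Theta(b/(p\sigma_1^2))$. Harder tasks should therefore be larger and fewer.

### 6.2 Joint training

Suppose $M$ tasks are available, with $\sigma_0\le\sigma_1\le\dots\le\sigma_M$. Put
$$N_i=\lceil C_1p\sigma_i^2\rceil,\qquad C_1=\max\{3200/\sigma^2,\ 16/\sigma_0^2\}.$$

**Theorem 4.** *Let $m^\star$ be the largest $m\le M$ with $N_1+\dots+N_m\le b$, and assume $m^\star\le e^p$. Every allocation meeting the budget has $R\ge c/(1+m^\star)$. Giving $N_i$ labels to each task $i\le m^\star$, and none to the others, achieves $R\le C/(1+m^\star)$.*

*Proof.* See Appendix E. ∎

This reconciles the two opposite preferences observed by Cioba et al. (2021). While easy tasks remain available, they receive the whole budget. Once they run out, hard tasks are added, and each receives more labels than an easy one.

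## 7 Discussion

For arbitrary task distributions, the size of the training tasks controls the rate at which a meta-learner improves. Small tasks reveal little about high moments of the distribution, and higher moments become relevant as the target error decreases. Labels beyond order $p$ per task add little. Training tasks should thus have order $p$ labels even when the test task has only one.

The results have limits. They are worst-case over $G$, for fixed $k$, Gaussian inputs and known noise. Theorem 1 leaves a logarithmic gap, its upper bound requires $n_i>k$, and its estimator is not computationally efficient. It remains open whether efficient algorithms attain the exponent $1/(2-a)$ for $a<1$, and how the value of a task changes when $k$ grows with $p$.

## A Moments of multilinear forms

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_t$ for the $L^t$ norm.

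**Lemma 1.** *Let $t\ge2$. Suppose independent random vectors satisfy $\|a\cdot\zeta_l\|_t\le\gamma_l|a|$ for all vectors $a$. Then every tensor $A$ satisfies*
$$\|\langle A,\zeta_1\otimes\dots\otimes\zeta_d\rangle\|_t\le\gamma_1\cdots\gamma_d\,|A|.$$

*Proof.* Let $Y_a$ be the pairing of the $a$-th slice of $A$ with $\zeta_2\otimes\dots\otimes\zeta_d$. Conditioning on these vectors and using Minkowski's inequality bounds the left side by
$$\gamma_1\Big\|\Big(\sum_aY_a^2\Big)^{1/2}\Big\|_t\le\gamma_1\Big(\sum_a\|Y_a\|_t^2\Big)^{1/2}.$$
Induct on $d$. ∎

## B Lower bound for arbitrary allocations

**Proposition 1.** *Fix $d\ge0$. Let $q_1,\dots,q_d\in[1,p]$ and $s_i=n_i/\sigma_i^2$. Then*
$$R(\mathbf n)\ge c\left[q_1\cdots q_d+\sum_i\min\Big\{\frac{s_i}p,1\Big\}\prod_{l=1}^d\min\Big\{\frac{1+s_i}{q_l},1\Big\}\right]^{-1}.$$

Empty products equal one. The rest of this appendix is the proof.

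### B.1 The task distributions

Replace each $q_l$ by $\lceil q_l/(4d)\rceil$. This changes only constants and ensures $\sum_lq_l\le p/2$. Put
$$r=\prod_lq_l,\qquad p'=\lfloor p/2\rfloor,\qquad\alpha=\frac{\min\{1,\sigma_0/2\}}{\sqrt{d+1}},\qquad\beta=\frac{\alpha}{\sqrt{p'}},\qquad\psi=\tfrac12\tanh .$$

Draw independent $u_l$ uniformly from $\{\pm q_l^{-1/2}\}^{q_l}$. Then $\phi=u_1\otimes\dots\otimes u_d$ is a unit vector in $\mathbb R^r$. Given $u$ and a matrix $W\in\mathbb R^{p'\times r}$ with rows $W_a$, draw independent signs $e_a$ with means $\psi_a=\psi(W_a\cdot\phi)$. Write also $\psi_a'=\psi'(W_a\cdot\phi)$.

Let $G_W$ be the law of
$$\theta=(\beta e,\alpha u_1,\dots,\alpha u_d,0).$$
Note that $|\theta|^2\le\min\{1,\sigma_0^2/4\}$. We bound the excess loss averaged over $W$ with independent standard Gaussian entries.

### B.2 Reduction to Fisher information

Fix the training data and the learner's randomness. By Bessel's inequality, replacing $\hat y$ by its linear part in $x'$ does not increase the excess loss. Keep the first $p'$ coefficients of this linear part, clip them to $[-\beta,\beta]$, and call the result $f(\mathcal D)$. The excess loss is at least $\mathbb E_W|f-f_W|^2$, where $f_W=\mathbb E_W[\beta e\mid\mathcal D]$.

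Let $(x,y)$ be the first test example, and let $x^{(l)}$ be the block of $x$ corresponding to $u_l$. Define
$$T=\frac{y^d}{d!\,\alpha^d}\,x^{(1)}\otimes\dots\otimes x^{(d)}\in\mathbb R^r .$$
Gaussian integration by parts gives $\mathbb E_\theta T=\phi$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb E_\theta|AT|^2\le C|A|^2\tag{3}$$
for all matrices $A$ with $r$ columns and all $|\theta|\le1$.

Consider the $p'\times r$ matrix
$$H(W)=\mathbb E_W[(\beta e-f)T^\top]=\mathbb E_W[(f_W-f)T^\top].$$
Pairing it with a matrix of unit norm and using (3) gives $|H|^2\le C\,\mathbb E_W|f-f_W|^2$.

Let $\theta^{a\pm}$ denote $\theta$ with $e_a$ set to $\pm1$. Differentiating the probabilities $(1+e_a\psi_a)/2$, with $f$ fixed, gives
$$\operatorname{div}_WH=\sum_a\mathbb E_W\Big[\psi_a'\Big(\beta-\tfrac12(\mathbb E_{\theta^{a+}}-\mathbb E_{\theta^{a-}})[f_a\,\phi\cdot T]\Big)\Big].$$
The score of the test data in one coordinate of $\theta$ has variance $k/\sigma^2$. By (3), the derivative of $\mathbb E_\theta[f_a\,\phi\cdot T]$ in coordinate $a$ is therefore at most $C\beta$ in absolute value. Hence the inner bracket is at least $\beta-C\beta^2\ge\beta/2$, whatever $f$ is.

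Since $W_a\cdot\phi$ is standard Gaussian, averaging over $W$ and the training data gives $\mathbb E\operatorname{div}_WH\ge c\sqrt p$.

Let $\rho$ be the joint density of $W$ and the training data. The function $H$ and its derivatives are bounded, so integration by parts gives $\mathbb E\operatorname{div}_WH=-\mathbb E\langle H,\nabla_W\log\rho\rangle$. The scores of the tasks are independent and centred given $W$. Cauchy–Schwarz thus yields
$$R(\mathbf n)\ge c\,\mathbb E|H|^2\ge\frac{cp}{pr+\sum_iI_i},\qquad I_i=\mathbb E|\nabla_W\log P_W(\mathcal D_i)|^2,\tag{4}$$
where $P_W(\mathcal D_i)$ is the likelihood of task $i$.

### B.3 The information in one task

Fix $W$ and $i$, and write $s=s_i$. Let $P_\pm$ be the likelihood of $\mathcal D_i$ under $\theta^{a\pm}$. The score for row $a$ is
$$\nabla_{W_a}\log P_W(\mathcal D_i)=\mathbb E[\Delta_a\phi\mid\mathcal D_i],\qquad\Delta_a=\frac{\psi_a'\,(P_+-P_-)}{(1+\psi_a)P_++(1-\psi_a)P_-}.$$
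As $|\psi|,|\psi'|\le1/2$, we have $|\Delta_a|\le\min\{1,|\log(P_+/P_-)|\}$.

Let $X_a$ be the $a$-th column of the task's inputs and $z$ its standardized noise vector. Then
$$|\log(P_+/P_-)|\le2\beta|X_a\cdot z|/\sigma_i+2\beta^2|X_a|^2/\sigma_i^2 .$$
It follows that $\|\Delta_a\|_4^2\le C\min\{s/p,1\}$.

Let $A(\mathcal D_i)$ be a unit vector in the direction of the score. Jensen and Cauchy–Schwarz give
$$\mathbb E\big|\mathbb E[\Delta_a\phi\mid\mathcal D_i]\big|^2\le\|\Delta_a\|_4^2\ \|A(\mathcal D_i)\cdot\phi\|_4^2.\tag{5}$$

Khintchine's inequality and $|u_l|=1$ allow us to use Lemma 1 with $\gamma_l^2=\min\{t/q_l,1\}$. So a *fixed* unit vector $A$ satisfies
$$\|A\cdot\phi\|_t^2\le\prod_l\min\{t/q_l,1\}\qquad(t\ge2).\tag{6}$$

To handle the dependence on $\mathcal D_i$, consider the reference law under which $u$ is uniform and $\mathcal D_i$ is generated independently with $\theta=0$. Let $\Lambda$ be the density of the true law of $(u,\mathcal D_i)$ relative to it. Under the reference law, $\mathbb E\Lambda=1$, and Jensen's inequality gives
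$$\mathbb E\Lambda^2\le(1-2|\theta|^2/\sigma_i^2)^{-n_i/2}\le e^{2s}.$$

Take $t=2+s$. Interpolation gives $\|\Lambda\|_{t/(t-1)}\le\|\Lambda\|_2^{2/t}\le e^2$. Hölder's inequality and (6), at exponent $4t$, show that under the true law
$$\|A(\mathcal D_i)\cdot\phi\|_4^2\le e\prod_l\min\{4t/q_l,1\}.$$
Summing (5) over the rows gives
$$I_i\le Cp\,\min\{s/p,1\}\prod_l\min\{(1+s)/q_l,1\}.$$
Substitution in (4) proves Proposition 1. ∎

## C Upper bound for every task size

**Proposition 2.** *Fix integers $j,L\ge1$. For $m\le p^L$ homogeneous tasks of size $k<n\le p$, we have $R\le(\log p)^C\varepsilon_j(m,n)$, with $\varepsilon_j$ as in (2).*

Put $\ell=\log p$ and $K=k+1$. In this appendix $\lesssim$ hides a factor $\ell^C$. A quantity is *negligible* if it is uniformly smaller than every fixed negative power of $p$. Note that $\varepsilon_j\ge p^{-L}$.

### C.1 From densities to predictions

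Collect the $k$ test examples and the labelled query in $(X,y)\in\mathbb R^{K\times p}\times\mathbb R^K$. Let
$$\Omega=\{|X|^2\le2Kp,\ \max_a|y_a|\le\ell\}.$$
Its complement has negligible probability under every $\theta$.

Let $\mu$ be standard Gaussian measure in $X$ times Lebesgue measure in $y$, restricted to $\Omega$. Its mass is $V\le(2\ell)^K$. Unmarked integrals and inner products of functions refer to $\mu$.

The density under $\theta$ is $\pi_\theta=\mathcal N(y;X\theta,\sigma^2I)$, which is at most $\kappa=(2\pi\sigma^2)^{-K/2}$. Put $\pi_G=\int\pi_\theta\,dG(\theta)$.

**Lemma 2.** *Every bounded positive function $Q$ on $\Omega$ defines a predictor with excess loss at most*
$$16\ell^2\int\frac{(Q-\pi_G)^2}{Q+\pi_G}$$
*plus a negligible term.*

*Proof.* Fix the visible data $(X,y_1,\dots,y_k)$. Predict zero if they violate the constraints of $\Omega$. Otherwise let $\bar Q,\bar\pi$ be the integrals of $Q,\pi_G$ over $y_K\in[-\ell,\ell]$, and let $\hat y,y^\circ$ be the corresponding normalized means. Predict $\hat y$. We have
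$$(y^\circ-\hat y)(\bar\pi+\bar Q)=\int_{-\ell}^{\ell}(2y_K-\hat y-y^\circ)(\pi_G-Q)\,dy_K .$$
Cauchy–Schwarz gives
$$(y^\circ-\hat y)^2\bar\pi\le16\ell^2\int_{-\ell}^\ell\frac{(Q-\pi_G)^2}{Q+\pi_G}\,dy_K.$$
The loss of $\hat y$ on $\Omega$ is the loss of $y^\circ$ there plus the integral of the left side. Since $y^\circ$ minimizes the loss on $\Omega$, its loss there is at most the Bayes loss. The loss outside $\Omega$ is negligible. ∎

Let $\mathcal V$ be an $e^{-\ell^2}$-net of the ball with $\log|\mathcal V|\le2p\ell^2$. Let $G^\circ$ be $G$ rounded to $\mathcal V$. Then $\sup_\Omega|\pi_{G^\circ}-\pi_G|$ is negligible.

### C.2 A polynomial approximation of the likelihood

We treat $|\theta|^2$ as an extra coordinate, because it can be estimated directly from the labels. Write $w(\theta)=(\theta,|\theta|^2)$, $D=\lceil\ell^5\rceil$ and $\Gamma=\ell^{2K+5}$.

A *weight* is a measurable function $\omega:\Omega\to[(\kappa+1)^{-1},p^L]$. Put $\omega_\theta=\int\omega\pi_\theta$ and $\omega_G=\int\omega\pi_G$. Both are at least $c$.

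**Lemma 3.** *There is a polynomial $F:\mathbb R^{p+1}\to L^2(\mu)$ of degree at most $D$ such that, at every $w=w(\theta)$ with $|\theta|\le1$:*

*(a) $\|F(w)-\pi_\theta\|_2$ is negligible;*

*(b) $|\nabla^d\langle h,F\rangle(w)|\le\Gamma^d$ for $1\le d\le D$ and every probability density $h\le p^{L+1}$ on $\Omega$;*

*(c) $\int\omega|\nabla^dF(w)|^2\le Cp^d\omega_\theta$ for $0\le d\le j$ and every weight $\omega$.*

*Proof.* Let $F$ be the Taylor polynomial of degree $D$ at zero of the entire function
$$f(\theta,\rho)=\frac1{(2\pi)^K}\int_{|\xi|\le\ell}\exp\Big(\mathrm i\,\xi\cdot(X\theta-y)-\tfrac12|\xi|^2(\sigma^2+\rho-|\theta|^2)\Big)d\xi .$$
At $w(\theta)+(z,z')$, the integrand is a number of modulus at most one, independent of $(z,z')$, times
$$\exp\big(\mathrm i|\xi|\,g\cdot z+\tfrac12|\xi|^2|z|^2\big)\ \exp\big(|\xi|^2(\theta\cdot z-z'/2)\big).$$
Here $g=X^\top\xi/|\xi|$ is standard Gaussian before restriction to $\Omega$.

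The $a$-th derivative at zero of the first exponential is $(\mathrm i|\xi|)^aH_a(g)$, where $H_a$ is the Hermite tensor. Gaussian hypercontractivity gives $\|\langle H_a,A\rangle\|_t\le t^{a/2}\sqrt{a!}\,|A|$. The linear form in the second exponential has norm at most $2\ell^2$. By Leibniz's rule, for all $d\ge0$ and $2\le t\le\ell$,
$$\|\nabla^df(w)[A]\|_t\le C\ell^{2K}\sqrt{d!}\,(3\ell^2)^d|A|.\tag{7}$$

For $d\le D$, the Taylor remainder satisfies
$$\nabla^d(f-F)(w)[A]=\sum_{a>D}\frac{\nabla^af(0)[A\otimes w^{\otimes(a-d)}]}{(a-d)!}.$$
Apply (7) at zero. Use $|w|\le2$, $a!\le2^ad!(a-d)!$ and $1\le2^{a-D}$, and sum the series. This gives
$$\|\nabla^d(f-F)(w)[A]\|_t\le2^{-D}e^{C\ell^4}\sqrt{d!}\,(9\ell^2)^d|A|.\tag{8}$$
The factor $2^{-D}e^{C\ell^4}$ is negligible.

Part (b) follows from (7), (8) and Hölder's inequality with $t=\ell$, since $\|h\|_{\ell/(\ell-1)}\le e^{L+1}$ and $d!\le D^d$.

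For (a) and (c), first remove the cutoff on $\xi$. Near $w(\theta)$ the integral then equals $\mathcal N(y;u,\tau I)$, composed with the map
$$(\theta,\rho)\mapsto(u,\tau)=(X\theta,\ \sigma^2+\rho-|\theta|^2).$$
Its value at $w(\theta)$ is $\pi_\theta$. The first two derivatives of this map have norm at most $C\sqrt p$ on $\Omega$, and higher ones vanish. At $\tau=\sigma^2$, derivatives of the Gaussian density of order at most $j$ are bounded by $C\sqrt{\pi_\theta}$. The $d$-th derivative of the composition therefore has squared norm at most $Cp^d\pi_\theta$.

Restoring the cutoff changes these derivatives negligibly. By (8), so does replacing $f$ by $F$, entry by entry in $L^2$. Since $\omega\le p^L$ and $\omega_\theta\ge c$, parts (a) and (c) follow. ∎

### C.3 An unbiased estimate from one task

Split a task into $D$ blocks of $n'=\lfloor n/D\rfloor$ examples. Put $s=n'/(C_2\Gamma^2)$, where $C_2$ is a large constant. Until Section C.6, assume $s\ge\ell^2$.

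Let $\hat w_a$ be the average of $(yx,\ y^2-\sigma^2)$ over block $a$. Given $\theta$, the errors $\zeta_a=\hat w_a-w(\theta)$ are independent and centred. Every unit projection of $(yx,y^2-\sigma^2)$ has bounded subexponential norm. Thus Lemma 1 applies to the errors with $\gamma_a=C\sqrt{t/n'}$ for $2\le t\le n'$.

There is a unique symmetric function of $D$ vectors that is affine in each and equals $F$ on the diagonal. Let $\hat F$ be its value at $(\hat w_1,\dots,\hat w_D)$. This depends only on the data. By uniqueness,
$$\hat F=\sum_{d=0}^DU_d,\qquad U_d=\frac{(D-d)!}{D!}\sum_{S\subseteq\{1,\dots,D\},\,|S|=d}\nabla^dF(w(\theta))\Big[\bigotimes_{a\in S}\zeta_a\Big].$$
Here $U_0=F(w(\theta))$, and the other terms are centred given $\theta$.

For $h$ and $\omega$ as in Lemma 3, Lemmas 1 and 3 give
$$\|\langle h,U_d\rangle\|_t\le8^{-d}(t/s)^{d/2}\qquad(d\ge1,\ 2\le t\le s),\tag{9}$$
$$\mathbb E\int\omega U_d^2\lesssim(p/n)^d\,\omega_G\qquad(0\le d\le j).\tag{10}$$
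Given $\theta$, the variable $\langle h,U_1\rangle$ is an average of $Dn'$ independent centred variables of subexponential norm at most $C\Gamma$. Hence also
$$\mathbb E\exp(s|\langle h,U_1\rangle|)\le2e^s.\tag{11}$$

### C.4 Estimation in a weighted norm

**Lemma 4.** *For every weight $\omega$ there is an estimator $\hat G$ with $\mathbb E\int\omega(\pi_{\hat G}-\pi_G)^2\lesssim\varepsilon_j\,\omega_G$ for all $G$.*

*Proof.* Add an index $i$ for the task. For $\vartheta\in\mathcal V$, the density $h_\vartheta=\omega\pi_\vartheta/\omega_\vartheta$ is at most $p^{L+1}$. Let $Z_i(\vartheta)$ be $\langle h_\vartheta,\hat F_i\rangle$ clipped to $[-\kappa-3,\kappa+3]$, and let $\bar Z(\vartheta)$ be its average over tasks.

Split the error into two parts:
$$E=\frac1m\sum_i\sum_{d=0}^jU_{i,d}-\int F(w(\theta))\,dG(\theta),\qquad B(\vartheta)=\bar Z(\vartheta)-\langle h_\vartheta,\pi_G+E\rangle .$$
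The first is an average of independent centred functions. By (10), $\mathbb E\int\omega E^2\lesssim\varepsilon_j\omega_G$.

We claim that, except with negligible probability,
$$\max_{\vartheta\in\mathcal V}|B(\vartheta)|\le\lambda_0:=\ell^C\varepsilon_j.\tag{12}$$

Fix $h=h_\vartheta$ and put $u=3p\ell^2$. For one task, let
$$Z^{\rm lo}=\sum_{1\le d\le j}\langle h,U_d\rangle,\qquad Z^{\rm hi}=\sum_{d>j}\langle h,U_d\rangle.$$
Call the task *bad* if either exceeds one in absolute value, and *good* otherwise. By (9) with $t=s$, it is bad with probability at most $2\cdot7^{-s}$.

Lemma 3(a) gives $|\langle h,U_0\rangle|\le\kappa+1$, so good tasks are not clipped. Up to a negligible term,
$$|B(\vartheta)|\le\Big|\frac1m\sum_{i\text{ good}}Z_i^{\rm hi}\Big|+\frac Cm\sum_{i\text{ bad}}(1+|Z_i^{\rm lo}|).\tag{13}$$

*Good tasks.* The variable $Y=Z^{\rm hi}\mathbf 1_{\rm good}$ has negligible mean. For integers $t\ge2$,
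$$\mathbb E|Y|^t\le(t/s)^{t+j-1}\le t!\,C^t\,s^{-(j+1)}s^{-(t-2)}.$$
For $t\le s$ this follows from (9), and for $t>s$ from $|Y|\le1$. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) shows that, with probability at least $1-2e^{-u}$, the average of the $Y_i$ differs from its mean by at most
$$C\sqrt{\frac u{ms^{j+1}}}+\frac{Cu}{ms}\lesssim\varepsilon_j .$$

*Bad tasks.* Put $Y'=(1+|\langle h,U_1\rangle|)\mathbf 1_{\rm bad}$. By (11) and Cauchy–Schwarz,
$$\mathbb Ee^{sY'/4}\le1+e^{s/4}(2e^s)^{1/4}(2\cdot7^{-s})^{1/2}\le1+1/m .$$
Thus $\sum_iY_i'\le4(u+1)/s\lesssim p/n$ with probability at least $1-e^{-u}$. This bounds the number of bad tasks, and it settles (13) when $j=1$.

For $j\ge2$, note that except with negligible probability all block errors satisfy $|\zeta_{i,a}|\lesssim\sqrt{p/n}$. This event does not depend on $\vartheta$. On it, Lemma 3(b) bounds the terms $2\le d\le j$, summed over bad tasks, by a quantity $\lesssim(p/n)^{1+j/2}\le(p/n)^j$. A union bound over $\mathcal V$ proves (12).

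*The estimator.* Let $\hat G$ minimize, over distributions $G'$ on $\mathcal V$,
$$\int\omega\pi_{G'}^2-2\int\omega_\vartheta(\bar Z(\vartheta)-\lambda_0)\,dG'(\vartheta).$$
Up to a term independent of $G'$, this equals
$$\int\omega(\pi_{G'}-\pi_G-E)^2+2\int\omega_\vartheta(\lambda_0-B(\vartheta))\,dG'(\vartheta).$$
Under (12), the last term lies in $[0,4\lambda_0\omega_{G'}]$. Comparing $\hat G$ with $G^\circ$ gives, up to a negligible term,
$$\int\omega(\pi_{\hat G}-\pi_G)^2\le6\int\omega E^2+8\lambda_0\omega_G .$$
The left side is always at most $\kappa^2Vp^L$, so failure of (12) contributes negligibly to its mean. ∎

### C.5 Learning the weight

Lemma 2 calls for a weight close to the unknown $1/\pi_G$. We obtain it by iteration.

Divide the tasks into $\lceil\ell^2\rceil$ equal batches, discarding any remainder. Lemma 4 holds for each batch with a bound $\lambda\omega_G$, where $p^{-L}\le\lambda\lesssim\varepsilon_j$. Put $\eta=6\lambda$. If the batches are empty or $\eta>1$, Proposition 2 follows from $R\le1$.

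Start with $Q_0=1$. Given $Q_t$, compute $\hat G_t$ from a fresh batch with $\omega=1/Q_t$, and set
$$Q_{t+1}=\tfrac12(Q_t+\pi_{\hat G_t}+\eta).$$
Then $\eta\le Q_t\le\kappa+1$, so $1/Q_t$ is always a weight.

Let $\chi_t=\int(Q_t-\pi_G)^2/Q_t$. Since $Q_{t+1}\ge Q_t/2$,
$$\chi_{t+1}\le\tfrac34\chi_t+3\int\frac{(\pi_{\hat G_t}-\pi_G)^2}{Q_t}+3\eta V .$$
The inequality $x\le2+(x-1)^2/4$ gives $\int\pi_G/Q_t\le2V+\chi_t/(4\eta)$. Applying Lemma 4 conditionally on earlier batches, we obtain
$$\mathbb E\chi_{t+1}\le\tfrac78\,\mathbb E\chi_t+24\lambda V .$$
After the last batch, $\mathbb E\chi_t$ is at most $192\lambda V$ plus a negligible term. Lemma 2 proves Proposition 2 when $s\ge\ell^2$.

### C.6 The smallest tasks

If $s<\ell^2$, then $n\lesssim1$. It suffices to show $R\lesssim\sqrt{p/m}$, and we may assume $m\ge p$. Keep $K$ examples from each task.

Let $\mathcal F$ consist of the laws of these examples under equal mixtures of $r=\lceil\sqrt{m/p}\,\rceil$ points of $\mathcal V$. Then $\log|\mathcal F|\le2rp\ell^2$. The empirical distribution $G_r$ of $r$ draws from $G^\circ$ satisfies
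$$\mathbb E\int\frac{(\pi_{G_r}-\pi_{G^\circ})^2}{\pi_{G^\circ}}\le\frac{\kappa V}r .$$
So some member of $\mathcal F$ has squared Hellinger distance $\lesssim1/r$ from the true law.

From $m$ independent observations of any law $P$, one can select $\hat P$ in a finite family $\mathcal F$ with
$$\mathbb E\,d_H^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal F}d_H^2(P,P')+\frac{1+\log|\mathcal F|}m\Big),$$
where $d_H$ is the Hellinger distance (Birgé 2006). Here the right side is $\lesssim\sqrt{p/m}$. Since $(a-a')^2/(a+a')\le2(\sqrt a-\sqrt{a'})^2$, Lemma 2 completes the proof of Proposition 2. ∎

## D An explicit meta-learner at the optimum

**Proposition 3.** *If $m\ge1$ tasks have $n_i\ge C_1p\sigma_i^2$, a polynomial-time meta-learner has excess loss at most $C/m+e^{-2p}$ for every $G$.*

### D.1 A bound independent of the dimension

In this appendix $X$ is a standard Gaussian $k\times p$ matrix. For $y\in\mathbb R^k$, put
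$$Z_\beta=\int\exp\big(-\beta|y-X\theta|^2/(2\sigma^2)\big)\,dG(\theta).$$

**Lemma 5.** *For all $G$ and $y$, we have $\mathbb E_X[Z_{3/2}/Z_1]\le Ce^{-c|y|^2}$.*

*Proof.* The ratio is at most one, so assume $|y|\ge1$. Write $r=y-X\theta$ and $\Phi_\beta=-2\sigma^2\log Z_\beta$. Let $\langle\cdot\rangle$ denote averaging under $G$ tilted by the integrand of $Z_\beta$.

The function $\Phi_\beta$ is concave in $\beta$, vanishes at zero, and has derivative $\langle|r|^2\rangle$. Hence $\beta\langle|r|^2\rangle\le\Phi_\beta$ and $\mathbb E\Phi_\beta\le\beta(|y|^2+k)$. Also
$$|\nabla_X\Phi_\beta|=2\beta|\langle r\theta^\top\rangle|\le2\sqrt{\beta\Phi_\beta},$$
so $\sqrt{\Phi_\beta}$ is $\sqrt\beta$-Lipschitz in $X$.

Gaussian integration by parts gives
$$\mathbb E\langle X\theta\rangle=\frac\beta{\sigma^2}\,\mathbb E\big\langle\big(\theta\cdot(\theta-\langle\theta\rangle)\big)\,r\big\rangle .$$
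Since $y=r+X\theta$, we get $|y|\le(1+2\beta/\sigma^2)\,\mathbb E\langle|r|\rangle$. Squaring and integrating over $\beta\in[1,3/2]$ yields
$$\mathbb E(\Phi_{3/2}-\Phi_1)\ge c_0|y|^2,\qquad c_0=\tfrac12(1+3/\sigma^2)^{-2}.$$

Let $0<\eta\le1$. By Gaussian concentration, except with probability $4e^{-\eta^2|y|^2/3}$, both $\sqrt{\Phi_1}$ and $\sqrt{\Phi_{3/2}}$ are within $\eta|y|$ of their means. Their variances are at most $3/2$. So on this event $|\Phi_\beta-\mathbb E\Phi_\beta|\le C\eta|y|^2+3/2$ for both values of $\beta$.

For a small constant $\eta$, we obtain $\Phi_{3/2}-\Phi_1\ge c_0|y|^2/2-3$ on this event. The claim follows from $Z_{3/2}/Z_1=\exp(-(\Phi_{3/2}-\Phi_1)/(2\sigma^2))$. ∎

### D.2 Proof of Proposition 3

*Meta-training.* Put $\tau^2=\sigma^2/(800p)$. Keep task $i$ if its input matrix satisfies $X_i^\top X_i\succeq(n_i/4)I$. Since $n_i\ge16p$, this has probability at least $1/2$, independently of $\theta_i$.

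Given $X_i$, the least-squares estimate of a retained task is Gaussian with mean $\theta_i$ and covariance $\sigma_i^2(X_i^\top X_i)^{-1}\preceq\tau^2I$. Add independent Gaussian noise to bring this covariance to $\tau^2I$. We obtain $m'$ independent vectors $\tilde\theta_i=\theta_i+\tau\zeta_i$, with $\zeta_i$ standard Gaussian and independent of $\theta_i$.

*Meta-testing.* Let $\mathcal D=(X,y)$. Predict zero if $m'=0$ or $\|X\|_{\rm op}>4\sqrt p$. The latter event has probability at most $e^{-2p}$. Otherwise $\tau^2\|X\|_{\rm op}^2\le\sigma^2/50$, and we set
$$\Sigma=\sigma^2I-\tau^2XX^\top,\qquad w_i=\mathcal N(y;X\tilde\theta_i,\Sigma),\qquad g_i=\tilde\theta_i-\tau^2X^\top\Sigma^{-1}(y-X\tilde\theta_i).$$
Let $\hat f$ be the projection of $\sum_iw_ig_i/\sum_iw_i$ onto the unit ball, and predict $x'\cdot\hat f$.

*Analysis.* Fix $(X,y)$ and $m'$, and let $\pi_\theta$ now denote the density of the $k$ test labels. Gaussian convolution gives $\mathbb E[w_i\mid\theta_i]=\pi_{\theta_i}$. Integration by parts gives $\mathbb E[w_ig_i\mid\theta_i]=\theta_i\pi_{\theta_i}$.

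Thus the average $\bar w$ of the $w_i$ has mean $\pi_G$, and the average $\bar g$ of the $w_i(g_i-f_G)$ has mean zero. Considering the cases $\bar w\ge\pi_G/2$ and $\bar w<\pi_G/2$ shows that
$$|\hat f-f_G|^2\le16\,\frac{|\bar g|^2+(\bar w-\pi_G)^2}{\pi_G^2}.$$
Consequently
$$\mathbb E|\hat f-f_G|^2\le\frac{16\,\mathbb E[w_i^2(1+|g_i-f_G|^2)]}{m'\,\pi_G^2}.\tag{14}$$

Put $r=y-X\theta_i$ and $\tilde r=r-\tau X\zeta_i$. We have
$$w_i^2\le Ce^{-|\tilde r|^2/\sigma^2},\qquad|g_i-f_G|\le2+\tau|\zeta_i|+C|\tilde r|,\qquad|\tilde r|^2\ge\tfrac67|r|^2-6\tau^2|X\zeta_i|^2 .$$
Using one eighth of the exponent to absorb $|\tilde r|^2$, we get
$$w_i^2(1+|g_i-f_G|^2)\le Ce^{-3|r|^2/(4\sigma^2)}\,(1+\tau^2|\zeta_i|^2)\,e^{21\tau^2|X\zeta_i|^2/(4\sigma^2)}.$$
By Cauchy–Schwarz, the product of the last two factors has bounded mean. So the numerator in (14) is at most $CZ_{3/2}$.

Now integrate (14) against $\pi_G\,dy$ and average over $X$. As $\pi_G$ is a constant multiple of $Z_1$, Lemma 5 bounds the result by
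$$\frac C{m'}\int\mathbb E_X[Z_{3/2}/Z_1]\,dy\le\frac C{m'}.$$
Finally, $m'\ge m/4$ except with probability $e^{-m/8}$, and the excess loss is always at most four. ∎

## E Optimal allocations

**Proof of Theorem 1.** For (a), use Proposition 1 with
$$d=J+1,\qquad q_1=\dots=q_J=p,\qquad q_{J+1}=1/(\varepsilon p^J).$$
The product of the $q_l$ is $1/\varepsilon$, and task $i$ contributes at most $Cv_\varepsilon(n_i)$. Hence $R\ge c\varepsilon$.

For (b), discard labels to round each $\min\{n_i,p\}$ down to a number of the form $(k+1)2^l$. Each value decreases by a factor of at most $2^{J+2}$. Only $O(\log p)$ sizes remain, so some $m$ tasks of a common size $n$ satisfy
$$mv_\varepsilon(n)\ge c/(\varepsilon\log p).$$
Since $v_\varepsilon(n)\ge p^{-L-2}$, we may discard tasks to ensure $m\le p^{2L+2}$ while keeping this inequality. With $j=J+1$, formula (1) gives
$$\frac{(p/n)^j}m\le\frac1{mv_\varepsilon(n)}\le C\varepsilon\log p,\qquad\frac p{mn^{j+1}}\le\frac\varepsilon{mv_\varepsilon(n)}\le C\varepsilon^2\log p .$$
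Apply Proposition 2. ∎

**Proof of Theorem 3.** Proposition 1 with $d=0$ gives $R\ge c/(1+b/N)$. For the upper bound, apply Proposition 3 with $n=\lceil C_1N\rceil$ and $m=\lfloor b/n\rfloor$, or predict zero if $m=0$. This proves (a).

For (b), Proposition 1 with $d=1$ and $q_1=p$ gives
$$p+\sum_i\min\Big\{\frac{n_i}N,1\Big\}\min\Big\{\frac{n_i}N+\frac1p,1\Big\}\ge\frac{cb}{AN}.$$
By assumption, $p\le\eta b/N$. A task with $n_i\notin[\eta N,N/\eta]$ contributes at most $2\eta n_i/N$, and any other task contributes at most $n_i/N$. Tasks in that interval therefore hold at least $(c/A-3\eta)b$ labels. Take $\eta=c/(4A)$.

The final assertion follows by taking $A$ to be the constant in the upper bound of (a). ∎

**Proof of Theorem 4.** The upper bound is Proposition 3, or $R\le1$ if $m^\star=0$.

For the lower bound, put $t_i=\min\{n_i/N_i,1\}$. Proposition 1 with $d=0$ gives $R\ge c/(1+\sum_it_i)$. We have $t_i\in[0,1]$ and $\sum_it_iN_i\le b$. Since the $N_i$ are nondecreasing, the sum of the $t_i$ is maximized by filling them in order. Hence $\sum_it_i\le m^\star+1$. ∎
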